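# A short proof of convergence for piecewise polynomial approximations of probability density functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability density function (PDF) can be approximated from samples by a combination of finite element hat functions, as proposed by Capodaglio and Gunzburger. The large-sample limit of this approximation is the expected value of the PDF at the end of a two-step random walk. Consistency follows because the steps are short, and second-order accuracy follows when they have mean zero. No interpolation estimate, kernel bias expansion, or variance bound is needed. The walk also shows that the second-order bound in the original theorem is false as printed. On uniform bins, that bound is proved for every PDF allowed by the theorem once the boundary nodes are omitted. With those nodes kept, it holds for such a PDF if and only if the gradient vanishes on the boundary.

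## 1 Introduction

A common way to estimate a PDF $f$ from $M$ samples is to divide the sample domain $\Gamma\subset\mathbb R^N$ into bins of size $\delta$. The histogram assigns each sample to one bin and is discontinuous. Linear binning instead shares each sample among the vertices of its bin, and is widely used to speed up kernel density estimation [8, 9]. Related estimators built from splines are studied in [5, 6].

Capodaglio and Gunzburger [2] use the same hat functions to bin the samples and to build a continuous estimator $f_{\delta,M}$, recalled in (5) below. Their Theorem 1 concerns a polytope $\Gamma$ and a PDF $f\in C^2(\Gamma)$ with $f|_{\partial\Gamma}=0$. It asserts that

$$\lim_{\delta\to0}\lim_{M\to\infty}\|f-f_{\delta,M}\|_{L^2(\Gamma)}=0\tag{1}$$

and that, if $[-1,1]^N\cap\Gamma=[-c_1,c_1]^N$ for some $c_1>0$,

$$\lim_{M\to\infty}\|f-f_{\delta,M}\|_{L^2(\Gamma)}\le C\delta^2.\tag{2}$$

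Their argument is written for bins that are equal cubes. It splits the error into three parts, which are treated by a finite element interpolation estimate, a kernel bias expansion at the nodes, and a variance bound. We know of no later proof.

The closest other work is on quasi-interpolation. Averages weighted by hat functions appear in Carstensen [3]. Chen and Nochetto [4] obtain a positive second-order operator from symmetric averages at interior nodes and zero values at boundary nodes. Nochetto and Wahlbin [11] show that the boundary limits the accuracy of positive operators. Führer [7, Proposition 8 and Theorem 11] treats averages whose centroids are the nodes, using local stability and a Bramble–Hilbert argument. His estimates cover $H^2$ functions, a generality that is not needed here.

In the present approach the error is not split. The law of large numbers removes $M$, and what remains is a single expectation, estimated by Taylor's formula at the point of evaluation. This use of expectations goes back to Bernstein [1] and underlies Korovkin's theory of positive operators [10]. The treatment of boundary nodes follows [4]. Our contribution is the resulting short proof, together with a correction of the theorem.

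The correction is unavoidable: **assertion (2) is false as printed**, already for $f(x)=\frac34(1-x^2)$ on $[-1,1]$ with equal bins. We prove the following.

- Assertion (1) holds as stated, on arbitrary subdivisions and under weaker hypotheses on $f$.
- On equal cubic bins, (2) holds for every $f$ allowed in [2] if the boundary nodes are omitted from the estimator.
- On equal cubic bins with those nodes kept, (2) holds for such an $f$ exactly when $\nabla f|_{\partial\Gamma}=0$. Otherwise the error has order $\delta^{3/2}$.

The condition involving $c_1$ is never needed. On unequal bins, both versions of (2) can fail.

Section 2 contains the whole convergence proof. Section 3 gives the counterexamples, and Section 4 computes the boundary error for a general smooth PDF. Section 5 concludes.

## 2 Piecewise-linear approximations of PDFs as expectations

Let $\Gamma\subset\mathbb R^N$ be a compact polytope, not necessarily convex. Lengths are measured in the maximum norm $|\cdot|$. Consider a finite element subdivision of $\Gamma$ into finitely many bins of diameter at most $\delta$, with nodes $x_j$ and continuous hat functions $\phi_j$. As in [2], $\phi_j(x_j)=1$, the function $\phi_j$ vanishes outside the bins having $x_j$ as a vertex, and

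$$\phi_j\ge0,\qquad \sum_j\phi_j=1\quad\text{on }\Gamma.\tag{3}$$

A *boundary bin* is a bin with a vertex on $\partial\Gamma$.

The subdivision is *uniform* if its bins are cells of a lattice $a+\delta\mathbb Z^N$. In that case

$$\phi_j(x)=\prod_{n=1}^N\max\Big\{0,\,1-\frac{|x^{(n)}-x_j^{(n)}|}{\delta}\Big\},\qquad\text{and}\qquad\sum_j\phi_j(x)\,x_j=x.\tag{4}$$

In each coordinate, the last identity reads $(1-t)u+t(u+\delta)=u+t\delta$. At an interior node all $2^N$ adjacent cells lie in $\Gamma$, so $\phi_j$ is symmetric about $x_j$.

### 2.1 The approximation and its convergence

Let $Y_1,Y_2,\dots$ be independent samples with PDF $f$. The estimator of [2] is

$$\boxed{\;f_{\delta,M}=\sum_jF_j\phi_j,\qquad F_j=\frac1{MC_j}\sum_{m=1}^M\phi_j(Y_m),\qquad C_j=\int_\Gamma\phi_j.\;}\tag{5}$$

Let $f^\circ_{\delta,M}$ be the same sum taken over interior nodes only.

By the strong law of large numbers, $F_j\to\bar F_j:=C_j^{-1}\int_\Gamma f\phi_j$ almost surely as $M\to\infty$. There are finitely many nodes, so almost surely and uniformly on $\Gamma$,

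$$f_{\delta,M}\to f_\delta:=\sum_j\bar F_j\phi_j,\qquad f^\circ_{\delta,M}\to f^\circ_\delta:=\sum_{x_j\notin\partial\Gamma}\bar F_j\phi_j.\tag{6}$$

All limits in $M$ below are almost sure limits.

Fix $x\in\Gamma$ and take two random steps.

1. Move from $x$ to a node $X$, choosing $x_j$ with probability $\phi_j(x)$. This makes sense by (3).
2. From $X=x_j$, move to a point $Z$ drawn from the density $\phi_j/C_j$.

Each step joins two points of one bin, so it has length at most $\delta$. The walk *stopped at the boundary* ends at $Z^\circ$, where $Z^\circ=X$ if $X\in\partial\Gamma$ and $Z^\circ=Z$ otherwise.

**Lemma 1.**

(i) *We have $f_\delta(x)=\mathbb E f(Z)$. If $f|_{\partial\Gamma}=0$, then also $f^\circ_\delta(x)=\mathbb E f(Z^\circ)$.*

(ii) *On a uniform subdivision, $\mathbb EZ^\circ=x$. The drift $b(x):=\mathbb EZ-x$ then satisfies $|b|\le\delta$ and vanishes outside the boundary bins.*

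**Proof.** (i) Given $X=x_j$, the mean of $f(Z)$ is $\bar F_j$. Stopping at a boundary node replaces this value by $f(x_j)=0$.

(ii) The first step has mean zero by (4). A second step from an interior node has mean zero by symmetry. Hence $\mathbb EZ^\circ=x$ and $b(x)=\mathbb E[Z-Z^\circ]$. The vector $Z-Z^\circ$ has length at most $\delta$ and is zero unless $X\in\partial\Gamma$. ∎

For $f\in C^2(\Gamma)$, put $H=\max_\Gamma\sum_{n,k}|\partial_n\partial_kf|$.

**Theorem 1.** *Let $f$ be a PDF on the polytope $\Gamma$.*

(a) *If $f$ is continuous, then (1) holds for arbitrary subdivisions. If also $f|_{\partial\Gamma}=0$, it holds for $f^\circ_{\delta,M}$ too.*

(b) *If $f\in C^2(\Gamma)$, $f|_{\partial\Gamma}=0$, and the subdivision is uniform, then*
$$\lim_{M\to\infty}\|f-f^\circ_{\delta,M}\|_{L^2(\Gamma)}\le2H\operatorname{vol}(\Gamma)^{1/2}\,\delta^2.$$

(c) *If $f\in C^2(\Gamma)$, $\nabla f|_{\partial\Gamma}=0$, and the subdivision is uniform, then*
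$$\lim_{M\to\infty}\|f-f_{\delta,M}\|_{L^2(\Gamma)}\le3H\operatorname{vol}(\Gamma)^{1/2}\,\delta^2.$$

**Proof.** Let $W$ be $Z$ or $Z^\circ$. By (6) and Lemma 1(i), it suffices to bound $|\mathbb Ef(W)-f(x)|$ uniformly in $x$. Since $|W-x|\le2\delta$, uniform continuity of $f$ gives (a).

In (b) and (c) the bins are convex, so the broken line from $x$ through $X$ to $W$ lies in $\Gamma$. After a length $s$ along it, $\nabla f$ has changed by at most $Hs$ in the $\ell^1$ norm. Integrating along the line and taking expectations gives

$$\big|\mathbb Ef(W)-f(x)-\nabla f(x)\cdot(\mathbb EW-x)\big|\le\int_0^{2\delta}Hs\,ds=2H\delta^2.\tag{7}$$

For $W=Z^\circ$ the gradient term is zero by Lemma 1(ii), which gives (b).

For $W=Z$ that term is $\nabla f(x)\cdot b(x)$, which is zero outside the boundary bins. In (c), $\nabla f$ vanishes at a vertex of each boundary bin, so there $|\nabla f\cdot b|\le H\delta\cdot\delta$. This gives (c). ∎

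### 2.2 Remarks on the approximation

The following facts are not needed for Theorem 1.

*Discontinuous PDFs.* Assertion (1) holds for every PDF in $L^2(\Gamma)$. Define $g_\delta$ as in (6) for any integrable $g$. Lemma 1(i) and Jensen's inequality give $\int(g_\delta)^2\le\int(g^2)_\delta=\int g^2$. Hence, in $L^2(\Gamma)$,
$$\|f-f_\delta\|\le2\|f-g\|+\|g-g_\delta\|.$$
Choose a continuous $g$ close to $f$. The last term tends to zero by the proof of (a).

*Finite samples.* Convexity, (3), and $\phi_j^2\le\phi_j$ give
$$\mathbb E\|f_{\delta,M}-f_\delta\|_{L^2(\Gamma)}^2\le\sum_jC_j\operatorname{Var}F_j\le\frac1M\sum_j\bar F_j\le\frac{N_{nodes}\,\|f\|_\infty}{M},$$
where $N_{nodes}$ is the number of nodes. The same bound holds for $f^\circ_{\delta,M}-f^\circ_\delta$. Thus the limits in $M$ in Theorem 1 also hold in mean square.

*Unit mass.* In (b), $\int f^\circ_\delta=1-O(\delta^2)$. For small $\delta$, dividing $f^\circ_{\delta,M}$ by its integral therefore restores unit mass and preserves the rate.

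## 3 Sharpness through comparisons with known PDFs

Both examples have $\Gamma=[-1,1]$ and satisfy all the hypotheses stated for (2), with $c_1=1$. By (6), the left side of (2) equals $\|f-f_\delta\|_{L^2(\Gamma)}$.

### 3.1 A smooth PDF with nonzero slope at the boundary

Let $f(x)=\frac34(1-x^2)$, and take equal bins of length $\delta=2/k$ with $k\ge2$. In the variable $t=x+1$ we have $f=\frac32t-\frac34t^2$. At the nodes $t=0$ and $t=\delta$, integration gives
$$\bar F_0=\tfrac12\delta-\tfrac18\delta^2,\qquad\bar F_1=\tfrac32\delta-\tfrac78\delta^2.$$
Therefore
$$\int_0^\delta(f_\delta-f)\,dt=\tfrac\delta2(\bar F_0+\bar F_1)-\tfrac34\delta^2+\tfrac14\delta^3=\tfrac14\delta^2(1-\delta).$$
By the Cauchy–Schwarz inequality,
$$\|f-f_\delta\|_{L^2(\Gamma)}\ge\tfrac14(1-\delta)\,\delta^{3/2},$$
which contradicts (2).

The gap in [2] is in the proof of its Lemma 2. That proof takes $C_j=\delta^N$ and uses the symmetry of the hat function at every node, but both facts hold only at interior nodes. Theorem 1(b) is the statement obtained by keeping just those nodes.

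Redefining $C_j$ to be $\delta^N$ at the boundary does not help. In this example it halves $\bar F_0$, and the integral above becomes $\frac18\delta^2-\frac7{32}\delta^3$, which still contradicts (2).

### 3.2 A smooth PDF with unequal bins

Let $f(x)=\frac{15}{16}(1-x^2)^2$, so that $f$ and $f'$ both vanish at $\pm1$. Let the bin lengths alternate between $\delta$ and $\delta/2$. The first step of the walk still has mean zero, and (7) still holds because the bins are convex.

From a node with a bin of length $l$ on its left and $r$ on its right, the second step has mean $(r-l)/3=\pm\delta/6$. On each bin other than the two end bins, $b$ therefore varies linearly between $-\delta/6$ and $\delta/6$, and has mean square $\delta^2/108$. By (7) and the continuity of $f'$,
$$\|f-f_\delta\|_{L^2(\Gamma)}=\frac{\delta}{\sqrt{108}}\,\|f'\|_{L^2(\Gamma)}+o(\delta).$$
The same is true of $f^\circ_\delta$, which differs from $f_\delta$ by $O(\delta^2)$. Thus uniformity cannot be dropped from (b) or (c).

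## 4 Application to the boundary error of a general smooth PDF

The drift also determines the leading term of the error. Let $\nu$ be the inward unit normal on the facets of $\Gamma$.

**Theorem 2.** *Let $f\in C^2(\Gamma)$. Along uniform subdivisions with $\delta\to0$,*

$$\|f-f_\delta\|_{L^2(\Gamma)}^2=\frac{\delta^3}{27}\int_{\partial\Gamma}(\partial_\nu f)^2\,dS+O(\delta^4).\tag{8}$$

*If $f|_{\partial\Gamma}=0$, then (2) holds if and only if $\nabla f|_{\partial\Gamma}=0$, and in either case*

$$\int_\Gamma(f-f_\delta)^2f=O(\delta^4).\tag{9}$$

**Proof.** By (7), $f_\delta-f=\nabla f\cdot b+O(\delta^2)$ uniformly. The term $\nabla f\cdot b$ is $O(\delta)$ and is supported on the boundary bins, whose total volume is $O(\delta)$. If $f|_{\partial\Gamma}=0$, then $f=O(\delta)$ on those bins, and (9) follows. In general, expanding the square gives
$$\|f-f_\delta\|_{L^2(\Gamma)}^2=\int_\Gamma(\nabla f\cdot b)^2+O(\delta^4).$$

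The facets of $\Gamma$ lie in finitely many hyperplanes, each normal to a coordinate axis. Discard the bins that are within distance $\delta$ of two of these hyperplanes. They have total volume $O(\delta^2)$ and cover an area $O(\delta)$ of $\partial\Gamma$, so they contribute $O(\delta^4)$ to each side of (8).

Within distance $\delta$ of any remaining boundary bin $B$, the set $\Gamma$ coincides with a half-space, and $B$ has exactly one facet $A$ on $\partial\Gamma$. From a point $x\in B$ at distance $t$ from $A$, the first step lands on $A$ with probability $1-t/\delta$. A second step from a vertex of $A$ has mean
$$\delta\,\frac{\int_0^1s(1-s)\,ds}{\int_0^1(1-s)\,ds}\,\nu=\frac\delta3\,\nu.$$
Hence $b(x)=\frac13(\delta-t)\nu$, and
$$\int_B(\nabla f\cdot b)^2=\frac{\delta^3}{27}\int_A(\partial_\nu f)^2\,dS+O\big(\delta^4\operatorname{area}(A)\big).$$
Summing over $B$ proves (8).

By (8), the bound (2) holds exactly when $\partial_\nu f=0$ on every facet. If $f|_{\partial\Gamma}=0$, the tangential derivatives vanish there already, so this condition is equivalent to $\nabla f|_{\partial\Gamma}=0$. ∎

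The experiments with known PDFs in [2] measure the root mean square error at the sample points. By (6) and the strong law, this quantity converges to the square root of the integral in (9). On uniform bins it is therefore of second order for every PDF allowed in [2, Theorem 1], even when the $L^2(\Gamma)$ error is not.

## 5 Concluding remarks

The convergence of the estimator (5) reduces to the identity $f_\delta(x)=\mathbb Ef(Z)$ and the single estimate (7). The length of the walk gives consistency, and its drift decides the rate. On uniform bins the drift comes only from the boundary nodes. For a $C^2$ PDF that vanishes on the boundary, keeping those nodes costs half an order unless the gradient vanishes there too, and omitting them always gives second order.
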